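# On Deleting Literals from Terms: A Short Proof of the Selection Semantics for Universal Literal Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal literal quantification strengthens a Boolean formula by selecting some of its models. Darwiche and Marquis identified these models for any finite set of literals, possibly conflicting, and based their applications to explainable AI on this result. We give a short proof from the definitions. The proof works with terms instead of truth assignments: a term implies the quantified formula iff it implies the original formula once the complements of the quantified literals are deleted from it. In this form the case of one literal can be iterated, and that case is a table with three rows. The properties of quantification used by the original proof then follow as consequences, and so does the characterization of sufficient reasons. We also give a short, separate proof that consistent formulas with the same boundary rules are equivalent.

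## 1. Introduction

To quantify a literal is to make a Boolean formula independent of one state of a variable, while possibly retaining its dependence on the other state. The existential form of this operation, known as literal forgetting, is due to Lang, Liberatore, and Marquis (2003). The universal form is due to Darwiche and Marquis (2021), who used it to express the complete reason behind a classifier's decision (Darwiche & Hirth, 2020). It remains in use for computing explanations (e.g., Darwiche, 2023; Zhang & Darwiche, 2026).

The main result of Darwiche and Marquis is the *selection semantics* of this operation, their Theorem 4. It says that universally quantifying literals $\ell_1,\ldots,\ell_n$ keeps exactly those models which remain models however we flip the literals they have among $\bar\ell_1,\ldots,\bar\ell_n$. Their proof passes through boundary models, literal independence and the duality with forgetting, and it imports two results of Lang et al. A footnote adds, without proof, that the theorem also holds for terms. Versions for discrete variables were later obtained by Darwiche and Ji (2022) and by Ji and Darwiche (2023), both for truth assignments and for literals that do not conflict.

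Our observation is that the statement about terms is the easier one to prove. Removing one quantifier from the formula amounts to deleting at most one literal from the term. What remains is again a term, so the next quantifier can be removed in the same way. The resulting proof needs only elementary properties of conditioning, and it has no special case for conflicting literals. Our contribution is this proof. The theorems themselves belong to Darwiche and Marquis.

Section 2 fixes the notation. Section 3 states the selection semantics, draws some consequences and compares the argument with earlier work. Section 4 treats boundary rules, and Section 5 recovers applications to explainable AI. Section 6 closes with an extension to discrete variables. All proofs are in Appendix A, starting with the main one.

## 2. Boolean Logic Preliminaries

We fix a finite set of Boolean variables. Variable $X$ has literals $x$ and $\bar x$, and $\bar\ell$ is the complement of literal $\ell$. A *term* is a set with at most one literal per variable, read as a conjunction. Every subset of a term is a term, and the empty term is $\top$. If term $\beta$ does not mention the variable of $\ell$, we write $\beta,\ell$ for $\beta\cup\{\ell\}$.

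A *world* is a term that mentions every variable. The worlds satisfying formula $\varphi$ are its *models* and form the set $M(\varphi)$. We write $\varphi\models\psi$ for $M(\varphi)\subseteq M(\psi)$, and equality between formulas means logical equivalence. A term $\gamma$ with $\gamma\models\varphi$ is an *implicant* of $\varphi$, and it is *prime* if none of its strict subsets is an implicant. An *NNF* is a formula built from literals and constants using $\wedge$ and $\vee$.

The next notion comes from Darwiche and Marquis (2021).

**Definition 1.** *Term $\gamma$ is an $\alpha$-independent implicant of $\varphi$ iff $\alpha\subseteq\gamma$ and $\gamma\setminus\alpha\models\varphi$. If $\gamma$ is also a world, it is called an $\alpha$-independent model.*

Such a term is indeed an implicant of $\varphi$, since $\gamma\models\gamma\setminus\alpha$.

The *conditioning* $\psi|\ell$ substitutes, for the variable $X$ of $\ell$, the constant that makes $\ell$ true. For any formula $\psi$ and any term $\beta$ that does not mention $X$, we have

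$$\beta,\ell\models\psi\quad\text{iff}\quad\beta\models\psi|\ell, \tag{1}$$

$$\beta\models\psi\quad\text{iff}\quad\beta\models(\psi|\ell)\wedge(\psi|\bar\ell). \tag{2}$$

Property (1) holds because $\psi$ and $\psi|\ell$ agree on worlds containing $\ell$, and neither $\beta$ nor $\psi|\ell$ mentions $X$. Property (2) follows from (1), as each model of $\beta$ contains $\ell$ or $\bar\ell$.

## 3. Literal Quantification

We use the original definition of the operator (Darwiche & Marquis, 2021).

**Definition 2.** *For literal $\ell$ and formula $\varphi$, let*

$$\forall\ell\cdot\varphi=(\ell\vee(\varphi|\bar\ell))\wedge(\varphi|\ell).$$

*For a sequence of literals $L=\ell_1,\ldots,\ell_n$, let $\forall L\cdot\varphi=\forall\ell_1\cdot(\forall\ell_2\cdots(\forall\ell_n\cdot\varphi))$ and $\bar L=\{\bar\ell_1,\ldots,\bar\ell_n\}$.*

The sequence $L$ may repeat literals and may contain both literals of a variable. We do not assume that its order is immaterial. Variables are quantified as usual: $\forall X\cdot\varphi=(\varphi|x)\wedge(\varphi|\bar x)$.

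### 3.1 Selection Semantics

We can now state the main result.

**Theorem 1.** *For every formula $\varphi$, finite sequence of literals $L$ and term $\gamma$,*

$$\gamma\models\forall L\cdot\varphi\quad\text{iff}\quad\gamma\setminus\bar L\models\varphi .$$

*Equivalently, $\gamma\models\forall L\cdot\varphi$ iff $\gamma$ is an $\alpha$-independent implicant of $\varphi$, where $\alpha=\gamma\cap\bar L$.*

That is, quantifying $\ell$ on the right of $\models$ has the same effect as deleting $\bar\ell$ on the left. When $\gamma$ is a world, this is Theorem 4 of Darwiche and Marquis in full. For arbitrary terms, it is the claim in their footnote.

Consider $\varphi=(x\vee y)\wedge(\bar x\vee z)$, for which $\forall x\cdot\varphi=(x\vee y)\wedge z$. Model $\bar xyz$ is selected since $yz\models\varphi$, whereas model $\bar xy\bar z$ is not since $y\bar z\not\models\varphi$. Model $x\bar yz$ is selected as it has no literal to delete. It is lost if we quantify $\bar x$ as well, since $\bar yz\not\models\varphi$.

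### 3.2 Further Properties

The basic properties of the operator can be read off Theorem 1.

**Proposition 1.** *For formulas $\varphi,\psi$, finite sequence of literals $L$ and variable $X$:*

- *(a) $\forall L\cdot\varphi$ depends only on the set of literals in $L$, up to equivalence.*
- *(b) If $\varphi\models\psi$, then $\forall L\cdot\varphi\models\forall L\cdot\psi$.*
- *(c) $\forall x,\bar x\cdot\varphi=\forall X\cdot\varphi$.*
- *(d) The prime implicants of $\forall L\cdot\varphi$ are the prime implicants of $\varphi$ that are disjoint from $\bar L$.*
- *(e) $\forall L\cdot\varphi$ is the weakest formula that implies $\varphi$ and is equivalent to an NNF with no literal from $\bar L$.*

These properties are known from Darwiche and Marquis (2021), but they now come after the selection semantics. The original proof needed (b) and (e), for single literals, beforehand.

### 3.3 Why Terms Instead of Worlds?

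In the numbering of the arXiv version, the proof of Darwiche and Marquis depends on five lemmas (1, 2, 4, 8 and 9), three propositions (9, 10 and 14) and two other theorems (2 and 5). These rest in turn on Propositions 2(4) and 16 of Lang et al. (2003). Our proof uses none of them.

Three other results are close to Theorem 1:

- Lang et al. (2003, Section 4) describe the models obtained by forgetting a set of literals. This is dual to the case of worlds.
- Darwiche and Ji (2022, Proposition 9) treat discrete variables when both $\gamma$ and $L$ are worlds.
- Ji and Darwiche (2023, Proposition 5) treat discrete variables when $\gamma$ is a world and $L$ is a term.

All three are statements about worlds, and it is this form of statement that we compare with, not the details of each published proof. A direct induction on worlds has two tasks. It must first settle the case of one literal. It must then show that modifying a world in two stages reaches exactly the worlds obtained by modifying it in one stage. This takes two inclusions, and when literals conflict the second stage may undo the first.

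The second task arises because $\omega\setminus\{\bar\ell\}$ need not be a world, so the induction hypothesis does not apply to it. For terms, the task disappears. The first two rows of our table are the base case that an induction on worlds would need anyway, and the third row replaces its inductive step.

The use of deletion also has a precedent. Deleting literals from a term is the same as forgetting them, a fact that Darwiche and Marquis apply to worlds in their Lemma 8. Theorem 1 can therefore be viewed as an instance of the classical idea that quantifiers are adjoints (Lawvere, 1969). We verify this instance directly, so no theory of forgetting is needed.

## 4. Boundary Models and Rules

An *$\ell$-boundary model* of $\varphi$ is a model $\alpha,\ell$ such that world $\alpha,\bar\ell$ is not a model. In this case, $\varphi$ is said to have the *boundary rule* $\alpha\rightarrow\ell$. We write $R(\varphi)$ for the set of these rules.

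For a single literal, Theorem 1 says that $\forall\ell$ adds no models to $\varphi$ and drops exactly the $\bar\ell$-boundary ones. This is Theorem 2 of Darwiche and Marquis. Their Theorem 1, stated next, does not involve quantification but also has a short proof.

**Theorem 2.** *For consistent formulas $\varphi_1$ and $\varphi_2$, we have $M(\varphi_1)=M(\varphi_2)$ iff $R(\varphi_1)=R(\varphi_2)$.*

The original proof reconstructs the models as a least fixed point, using the Knaster–Tarski theorem and three lemmas. We only check that $M(\varphi_1)\setminus M(\varphi_2)$ is closed under flipping a literal. Both proofs rely on the connectivity of the hypercube, which is a standard device; see Bach, Dusart, Hellerstein, and Kletenik (2017, Theorem 1) for a similar use.

## 5. Selection for Explainable AI

We follow the terminology of Darwiche and Marquis (2021). A *classifier* is a formula $\Delta$, whose variables are *features*. Worlds are *instances* and terms are *populations*.

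Population $\gamma$ is *decided* if it implies $\Delta$ or $\neg\Delta$. We then let $\Delta_\gamma$ be the formula it implies, and the *decision* $\Delta(\gamma)$ is $1$ or $0$ accordingly. For any term $\tau$, the equation $\Delta(\tau)=\Delta(\gamma)$ therefore means $\tau\models\Delta_\gamma$.

The first application identifies the literals that are irrelevant to a decision.

**Corollary 1.** *If classifier $\Delta$ decides population $\gamma$, then $\Delta(\gamma\setminus\bar L)=\Delta(\gamma)$ iff $\gamma\models\forall L\cdot\Delta_\gamma$.*

For instances, this is Theorem 9 of Darwiche and Marquis. When $L$ consists of both literals of some features, it gives their Theorem 8 by Proposition 1(c).

The second application concerns the explanation of decisions.

**Definition 3.** *Suppose $\Delta$ decides $\gamma=\{\ell_1,\ldots,\ell_m\}$, and let $X_{m+1},\ldots,X_n$ be the features missing from $\gamma$. The formula $\forall\ell_1,\ldots,\ell_m,X_{m+1},\ldots,X_n\cdot\Delta_\gamma$ is the complete reason for this decision, and its prime implicants are the sufficient reasons.*

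**Theorem 3.** *If classifier $\Delta$ decides population $\gamma$, the sufficient reasons for this decision are exactly the minimal subsets $\tau$ of $\gamma$ with $\Delta(\tau)=\Delta(\gamma)$.*

This is Theorem 10 of Darwiche and Marquis, which links quantification to the PI-explanations of Shih, Choi, and Darwiche (2018). For example, classifier $(x\vee y)\wedge(\bar x\vee z)$ has prime implicants $xz$, $yz$ and $\bar xy$. Its decision on instance $xyz$ has complete reason $(x\vee y)\wedge z$ and sufficient reasons $xz$ and $yz$.

## 6. Concluding Remarks

We proved the selection semantics by stating it for terms, which are closed under the deletion of literals. The argument does not depend on variables having two states. For a variable with states $x_1,\ldots,x_k$, Darwiche and Marquis proposed the operator

$$\forall x_i\cdot\varphi=(\varphi|x_i)\wedge\bigwedge_{j\ne i}(x_i\vee(\varphi|x_j)).$$

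Let a term now be a set with at most one state per variable. For a sequence of states $L$, let $\bar L$ contain each state $x_j$ such that $L$ contains a different state of the same variable.

**Proposition 2.** *With these conventions, Theorem 1 holds for variables with finitely many states and every finite sequence of states $L$.*

Taking $\gamma$ to be a world and $L$ a term gives the first part of Proposition 5 of Ji and Darwiche (2023). If $L$ is also a world, then $\gamma\setminus\bar L=\gamma\cap L$, which gives Proposition 9 of Darwiche and Ji (2022).

## Appendix A. Proofs

**Proof of Theorem 1.** Consider first a single literal $\ell$. Let $A=\varphi|\ell$, $B=\varphi|\bar\ell$ and $\beta=\gamma\setminus\{\ell,\bar\ell\}$. Conditioning $\forall\ell\cdot\varphi=(\ell\vee B)\wedge A$ on $\ell$ gives $A$, and conditioning it on $\bar\ell$ gives $A\wedge B$. By (1) and (2), we have the following for the three possible forms of $\gamma$:

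| $\gamma$ | $\gamma\setminus\{\bar\ell\}$ | $\gamma\models\forall\ell\cdot\varphi$ iff | $\gamma\setminus\{\bar\ell\}\models\varphi$ iff |
|---|---|---|---|
| $\beta,\ell$ | $\beta,\ell$ | $\beta\models A$ | $\beta\models A$ |
| $\beta,\bar\ell$ | $\beta$ | $\beta\models A\wedge B$ | $\beta\models A\wedge B$ |
| $\beta$ | $\beta$ | $\beta\models A\wedge(A\wedge B)$ | $\beta\models A\wedge B$ |

The last two columns agree, which settles the case of one literal for every term and formula. Applying this case $n$ times gives

$$\gamma\models\forall\ell_1,\ldots,\ell_n\cdot\varphi\quad\text{iff}\quad\gamma\setminus\{\bar\ell_1\}\models\forall\ell_2,\ldots,\ell_n\cdot\varphi\quad\text{iff}\quad\cdots\quad\text{iff}\quad\gamma\setminus\bar L\models\varphi .$$

The second formulation follows since $\alpha\subseteq\gamma$ and $\gamma\setminus\alpha=\gamma\setminus\bar L$. ∎

**Proof of Proposition 1.** Let $\Gamma=\forall L\cdot\varphi$.

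(a, b) By Theorem 1, the models of $\Gamma$ are the worlds $\omega$ with $\omega\setminus\bar L\models\varphi$. This condition involves $L$ only through the set $\bar L$, and it persists when $\varphi$ is weakened.

(c) By Theorem 1 and (2), world $\omega$ satisfies $\forall x,\bar x\cdot\varphi$ iff $\omega\setminus\{x,\bar x\}\models\forall X\cdot\varphi$. As $\forall X\cdot\varphi$ does not mention $X$, this holds iff $\omega\models\forall X\cdot\varphi$.

(d) By Theorem 1, a term $\tau$ implies $\Gamma$ iff $\tau\setminus\bar L$ does, since both conditions say $\tau\setminus\bar L\models\varphi$. Hence, every prime implicant of $\Gamma$ is disjoint from $\bar L$. Now let $\tau$ be any term disjoint from $\bar L$. By Theorem 1, each subset of $\tau$ implies $\Gamma$ iff it implies $\varphi$. So $\tau$ is a prime implicant of $\Gamma$ iff it is one of $\varphi$.

(e) A formula is the disjunction of its prime implicants, so (d) shows that $\Gamma$ has both stated properties. Let $\psi\models\varphi$ be an NNF with no literal from $\bar L$. Distributing $\wedge$ over $\vee$ and discarding inconsistent conjunctions turns $\psi$ into a disjunction of terms disjoint from $\bar L$. Each of these terms implies $\varphi$, and hence $\Gamma$ by Theorem 1. Therefore $\psi\models\Gamma$. ∎

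**Proof of Theorem 2.**

($\Rightarrow$) The set $R(\varphi)$ is defined from $M(\varphi)$ alone.

($\Leftarrow$) Suppose $R(\varphi_1)=R(\varphi_2)$ and let $D=M(\varphi_1)\setminus M(\varphi_2)$. Take any world in $D$ and any of its literals $\ell$, and write the world as $\alpha,\ell$.

- If $\alpha,\bar\ell\not\models\varphi_1$, then $\alpha\rightarrow\ell$ is a rule of $\varphi_1$ and hence of $\varphi_2$. This contradicts $\alpha,\ell\not\models\varphi_2$.
- If $\alpha,\bar\ell\models\varphi_2$, then $\alpha\rightarrow\bar\ell$ is a rule of $\varphi_2$ and hence of $\varphi_1$. This contradicts $\alpha,\ell\models\varphi_1$.

Thus $\alpha,\bar\ell$ is also in $D$. Any two worlds are linked by a sequence of flips, so $D$ is either empty or contains every world. The latter is impossible as $\varphi_2$ is consistent. Hence $M(\varphi_1)\subseteq M(\varphi_2)$, and the reverse inclusion is symmetric. ∎

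**Proof of Corollary 1.** Apply Theorem 1 with $\varphi=\Delta_\gamma$. ∎

**Proof of Theorem 3.** By Proposition 1(b, c), the complete reason is $\forall L\cdot\Delta_\gamma$, where $L$ lists the literals of $\gamma$ and both literals of each missing feature. Then $\bar L$ consists of all literals outside $\gamma$. By Proposition 1(d), the sufficient reasons are the prime implicants of $\Delta_\gamma$ contained in $\gamma$. These are the minimal $\tau\subseteq\gamma$ with $\tau\models\Delta_\gamma$. ∎

**Proof of Proposition 2.** Properties (1) and (2) hold for the same reasons as before, with the conjunction in (2) taken over all states of the variable. For $\ell=x_i$, let $A=\varphi|x_i$, $B=\bigwedge_{j\ne i}(\varphi|x_j)$ and $\beta=\gamma\setminus\{x_1,\ldots,x_k\}$. Then $\forall\ell\cdot\varphi=(\ell\vee B)\wedge A$. Conditioning this formula on $x_i$ gives $A$, and conditioning it on any other state gives $A\wedge B$.

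The table in the proof of Theorem 1 therefore remains valid. Its middle row now covers each $\gamma=\beta,x_j$ with $j\ne i$, and the deleted set $\{\bar\ell\}$ becomes $\{x_j\mid j\ne i\}$. Iterating over $L$ deletes exactly the states of $\bar L$ from $\gamma$. ∎

## References

Bach, E., Dusart, J., Hellerstein, L., & Kletenik, D. (2017). Submodular goal value of Boolean functions. arXiv:1702.04067.

Darwiche, A. (2023). Logic for explainable AI. In *Proc. of LICS'23*. arXiv:2305.05172.

Darwiche, A., & Hirth, A. (2020). On the reasons behind decisions. In *Proc. of ECAI'20*, pp. 712–720.

Darwiche, A., & Ji, C. (2022). On the computation of necessary and sufficient explanations. In *Proc. of AAAI'22*. arXiv:2203.10451.

Darwiche, A., & Marquis, P. (2021). On quantifying literals in Boolean logic and its applications to explainable AI. *J. Artif. Intell. Res.*, 72, 285–328. arXiv:2108.09876.

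Ji, C., & Darwiche, A. (2023). A new class of explanations for classifiers with non-binary features. arXiv:2304.14760.

Lang, J., Liberatore, P., & Marquis, P. (2003). Propositional independence: Formula-variable independence and forgetting. *J. Artif. Intell. Res.*, 18, 391–443.

Lawvere, F. W. (1969). Adjointness in foundations. *Dialectica*, 23, 281–296.

Shih, A., Choi, A., & Darwiche, A. (2018). A symbolic approach to explaining Bayesian network classifiers. In *Proc. of IJCAI'18*, pp. 5103–5111.

Zhang, Y., & Darwiche, A. (2026). Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594.
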